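# A Stability Threshold for Random One-Lag Low Rank Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low rank dynamical network describes a rank-$l$ process through $l$ driving nodes. Its reading as a causal Wiener filter requires a stable relation from these nodes to the rest. For $l$ factors entering with one lag and independent Gaussian loadings, we prove that such nodes appear only at network size $(4/e)^{l/8}$, and that this threshold is sharp up to polynomial factors. Below it, we find the asymptotically least Granger feedback over all choices of driving nodes. At exponentially smaller sizes, $s\le l$ extra nodes restore stability with optimal noise gain $\exp(\Theta(l/s))$, up to polynomial factors.

## 1. Introduction

Wiener filtering is a standard way to recover a dynamical network from passive observations; see, for example, Materassi and Salapaka (2012). The classical theory needs a nonsingular spectral density. For a process of rank $l$, Cao and Li (2025) propose the low rank dynamical network (LRDN). One selects a full-rank subprocess $y_{\rm l}$ of $l$ nodes and writes the other nodes as
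$$
y_{\rm m}(t)=H(z)y_{\rm l}(t),\qquad H(z)=\Phi_{\rm ml}(z)\Phi_{\rm l}(z)^{-1}, \tag{1}
$$
where $\Phi_{\rm ml}$ and $\Phi_{\rm l}$ are blocks of the spectral density. The associated graph has no edges out of $y_{\rm m}$. Their topology theorem takes (1) to be the causal Wiener filter of $y_{\rm m}$ given $y_{\rm l}$.

However, this interpretation needs $H(z)$ to be stable as well as proper. Deistler asked whether the nodes can always be selected to achieve this. Cao, Lindquist and Picci (2023) answered in the negative with an example of rank one on two nodes; see also Gersing (2024) on square blocks without causal inverses. That example leaves two ways to extend the LRDN theory to typical large systems. A network of $n$ nodes has $\binom nl$ partitions, and one stable partition is enough. Alternatively, one may use a few more driving nodes, because tall transfer functions are generically zero-free (Anderson and Deistler, 2008). Blocks of $l+1$ outputs are used in this way in dynamic factor models (Forni et al., 2015).

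We determine how far these two remedies go when the loadings are independent Gaussians and $d\le l$ of the $l$ factors also enter with one lag. First, we prove that the threshold for a stable partition to exist is
$$
n_*=(4/e)^{d^2/(8l)}, \tag{2}
$$
up to a factor polynomial in $l$. Second, for $d^2\gg l\log l$, we compute the least Granger feedback from $y_{\rm m}$ to $y_{\rm l}$ over all partitions, to leading order. For networks of polynomial size it is half a bit per lagged factor. Third, for white factors in the same regime, with $n\ge2(l+d)$ and $n$ below a fixed power of $n_*$ less than one, we show that $s\le d$ extra nodes give optimal noise gain $\exp(\Theta(d/s))$, up to factors polynomial in $l$.

The proofs combine a large deviation estimate with a sampling theorem for subspaces. The estimate starts from the eigenvalue density of Forrester and Mays (2012). Its closest precedents are the hole probabilities of the complex and symplectic spherical ensembles (Alishahi and Zamani, 2015; Byun and Park, 2024) and the large deviations of real Gaussian matrices (Ben Arous and Zeitouni, 1998). The sampling theorem uses a truncated second moment in the spirit of Mossel et al. (2022), with overlaps controlled by an inequality from convex geometry.

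Section 2 defines the model. Section 3 treats one partition, and Section 4 optimizes over all of them. Section 5 studies extra driving nodes. Sections 6 and 7 contain an example and the conclusions.

## 2. Gaussian low rank model

Logarithms are natural, $x^+=\max(x,0)$, and a prime denotes transposition. The average of $f$ over the unit circle is $\langle f\rangle$. A rational matrix is *stable* if it is proper and all its poles lie in the open unit disc. A *Gaussian* matrix or vector has independent real standard normal entries. A subscript $T$ selects the rows indexed by $T$. All implied constants are absolute.

### 2.1 Random Loadings

**Definition 1 (One-lag Gaussian model).** Let $l\ge2$, $1\le d\le l$, $N=l+d$ and $n\ge N$. Let $\Lambda=[A\ \ B]$ be an $n\times N$ Gaussian matrix, where $A$ has $l$ columns, and let $\Pi=[I_d\ \ 0]\in\mathbb R^{d\times l}$. The process is
$$
y(t)=Aw(t)+B\Pi w(t-1)=W(z)w(t),\qquad W(z)=A+B\Pi z^{-1}, \tag{3}
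$$
where $w(t)$ is normalized $l$-dimensional Gaussian white noise, independent of $\Lambda$.

The loadings are drawn once. Spectra, filters and filtering errors are computed for fixed $\Lambda$, and probabilities refer to the draw of $\Lambda$. The driving nodes may be chosen with full knowledge of $\Lambda$.

### 2.2 Stable Partitions and Granger Feedback

A *partition* is a set $T$ of $l$ nodes, with $y_{\rm l}=y_T$. Almost surely every $A_T$ is invertible. Thus every partition satisfies the rank condition of an LRDN, and the function in (1) is the proper matrix $H_T=W_{T^c}W_T^{-1}$.

**Definition 2 (Stability and feedback).** The partition $T$ is *stable* if $H_T$ is stable. Let $\Sigma_T$ and $\Sigma_T^{\rm all}$ be the error covariances for predicting $y_T(t)$ from the strict past of $y_T$ and of $y$, respectively. The *feedback* is
$$
J_T=\tfrac12\log\big(\det\Sigma_T/\det\Sigma_T^{\rm all}\big),\qquad J_{\min}=\min_{|T|=l}J_T .
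$$

Thus $2J_T$ is the measure of Geweke (1982) for Granger causality from $y_{\rm m}$ to $y_{\rm l}$. We use the formula $\log\det\Sigma=\langle\log\det\Phi\rangle$ for the innovation covariance $\Sigma$ of a full-rank process with spectral density $\Phi$ (Wiener and Masani, 1957).

**Proposition 3.** Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $X_T=-\Pi A_T^{-1}B_T$. Almost surely,
$$
J_T=\langle\log|\det W_T|\rangle-\log|\det A_T|=\sum_{i=1}^d(\log|\lambda_i|)^+, \tag{4}
$$
and the following are equivalent:

1. $T$ is stable.
2. The causal Wiener filter of $y_{\rm m}(t)$ given $y_{\rm l}$ equals $y_{\rm m}(t)$.
3. $J_T=0$.

The matrix $X_T$ depends only on the row space of $\Lambda_T$. It has the law of $G_1G_2^{-1}$ for independent $d\times d$ Gaussian matrices $G_1,G_2$.

**Proof.** The kernel of $\Lambda_T$ is the range of $\begin{bmatrix}-A_T^{-1}B_T\\ I_d\end{bmatrix}$, so it determines $X_T$. This kernel is uniformly distributed, as is the range of an $N\times d$ Gaussian matrix. This gives the law of $X_T$. In particular, almost surely no $\lambda_i$ lies on the unit circle.

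Since $\Lambda$ has full column rank, $\Gamma=[I_l\ \ 0]\Lambda^\dagger$ satisfies $\Gamma W=I$. Hence $y$ and $w$ have the same past, and $\Sigma_T^{\rm all}=A_TA_T'$. Moreover,
$$
\det W_T(z)=\det A_T\,\det(I_d-z^{-1}X_T).
$$
The formulas of Wiener–Masani and Jensen now give (4).

The rows of $WW_T^{-1}$ are those of $I$ and $H_T$, and $W_T^{-1}=\Gamma WW_T^{-1}$. So $H_T$ is stable exactly when $W_T^{-1}$ is, which proves $1\Leftrightarrow3$. Clearly $1\Rightarrow2$. Under 2, the processes $y_T$ and $y$ have the same past, which gives 3. $\square$

If $w$ is replaced by any stationary Gaussian process with a full-rank rational spectrum, then $H_T$ is unchanged, and both determinants in Definition 2 are multiplied by the same factor. The results of Sections 3 and 4 therefore hold for such factors as well.

## 3. Feedback of a fixed partition

Let $h(u)=-u\log u-(1-u)\log(1-u)$. For $0\le\tau\le\frac12$, define
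$$
\kappa(\tau)=\frac{\log2-h(\tau)}2,\qquad
\rho(\tau)=\frac12\Big(\tau h(\tau)-\int_0^\tau h(u)\,du\Big). \tag{5}
$$
The function $\kappa$ decreases strictly from $\frac12\log2$ to $0$. Since $\rho'(\tau)=\tau h'(\tau)/2$ and $\int_0^1h=\frac12$, the function $\rho$ increases strictly from $0$ to
$$
\gamma_*=\tfrac18\log(4/e).
$$

**Theorem 4.** For a fixed partition $T$, uniformly in $\tau\in[0,\frac12]$,
$$
\log\mathbb P\{J_T\le d\kappa(\tau)\}=-\rho(\tau)d^2+O(d\log 2d).
$$
In particular, $T$ is stable with probability $\exp(-\gamma_*d^2+O(d\log2d))$.

**Proof.** For $d=1$ the probability lies in $[\frac12,1]$, so let $d\ge2$. Put ${\rm Van}(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$.

By Forrester and Mays (2012, equations (21)–(22) of the arXiv version), the ordered eigenvalues of $G_1G_2^{-1}$, on the event that exactly $k$ are real, have density
$$
c_d\,b_d^{\,k}\,|{\rm Van}(\lambda)|\prod_{\lambda_i\in\mathbb R}(1+\lambda_i^2)^{-(d+1)/2}\prod_{\operatorname{Im}\lambda_i>0}\omega(\lambda_i).
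$$
Here $c_d,b_d>0$ depend only on $d$, $\log b_d=O(\log d)$, and
$$
\omega(\lambda)=\int_0^\infty\frac{v\,dv}{\sqrt{v^2+4(\operatorname{Im}\lambda)^2}\,\big((1+|\lambda|^2)^2+v^2\big)^{d/2+1}}.
$$
Rescaling $v$ by $1+|\lambda|^2\ge2\operatorname{Im}\lambda$ shows that $(1+|\lambda|^2)^{d+1}\omega(\lambda)$ lies in $[\frac1{d+1},1]$.

Let $Z_\tau$ be the integral of
$$
|{\rm Van}(\lambda)|\prod_{i=1}^d(1+|\lambda_i|^2)^{-(d+1)/2} \tag{6}
$$
over the configurations with $J:=\sum_i(\log|\lambda_i|)^+\le d\kappa(\tau)$, summed over $k$. Let $Z$ be the same quantity without the constraint. Ordering the eigenvalues changes these integrals by at most a factor $d!$. The required probability is therefore $e^{O(d\log d)}Z_\tau/Z$, and it suffices to show that
$$
\log Z_\tau=-\big(\tfrac14+\rho(\tau)\big)d^2+O(d\log d),\qquad \log Z=-\tfrac14d^2+O(d\log d). \tag{7}
$$

**A scalar problem.** For $x\in[0,1]$, set
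$$
\psi(x)=\sup_{a\in\mathbb R}\big\{xa-\tfrac12\log(1+e^{2a})-\tau a^+\big\}.
$$
Let $u(x)$ equal $x$ on $[0,\frac12]$, equal $\frac12$ on $[\frac12,\frac12+\tau]$, and equal $x-\tau$ on $[\frac12+\tau,1]$. The objective is concave in $a$. For $0<x<1$, its maximizer and value are
$$
a(x)=\tfrac12\log\frac{u(x)}{1-u(x)},\qquad \psi(x)=-\tfrac12h(u(x)).
$$
The formula for $\psi$ also holds at the endpoints. Thus $\psi$ has total variation at most $\log 2$, and integration gives
$$
\int_0^1a(x)^+dx=\kappa(\tau),\qquad \int_0^1\psi(x)\,dx+\tau\kappa(\tau)=-\tfrac14-\rho(\tau). \tag{8}
$$

**Upper bounds** in (7). Put $m=d-1$. Expanding the Vandermonde determinant term by term gives
$$
|{\rm Van}(\lambda)|\,e^{-\tau mJ}\prod_i(1+|\lambda_i|^2)^{-m/2}\le d!\exp\Big(m\sum_{j=0}^m\psi(j/m)\Big).
$$
The remaining weight in (6) is $\prod_i(1+|\lambda_i|^2)^{-1}$. It integrates to $\pi$ for each real eigenvalue and to $\pi/2$ for each conjugate pair. Since $\sum_j\psi(j/m)=m\int_0^1\psi+O(1)$, the bound on $Z_\tau$ follows from (8). For $\tau=0$ the constraint on $J$ is not used, which gives the bound on $Z$.

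**Lower bounds** in (7). Let $q=\lfloor d/2\rfloor$, $x_i=(2i-1)/(2q)$ and $a_i=a(x_i)$ for $1\le i\le q$. Then $|a_i|\le\frac12\log d$. The function $a(x)^+$ is convex, nondecreasing, and at most $-\frac12\log(1-x)$. Comparing its midpoint sum with its integral gives
$$
q\kappa(\tau)-O(\log d)\le\sum_ia_i^+\le q\kappa(\tau). \tag{9}
$$
Consider $q$ conjugate pairs $r_ie^{\pm{\rm i}\theta_i}$ with $\log r_i\in[a_i-1/d,\,a_i]$. If $d$ is odd, add one real eigenvalue in $[0,1/(4\sqrt d)]$. Its distance to every other eigenvalue is at least $1/(4\sqrt d)$, so it costs only a factor $e^{-O(d\log d)}$. By (9), all these configurations satisfy $J\le d\kappa(\tau)$.

Apply the Laplace expansion to the Vandermonde determinant of the $2q$ nonreal points, along conjugate pairs of rows. A term contributes to the Fourier coefficient of $e^{{\rm i}(\theta_1+\dots+\theta_q)}$ only if each pair of rows receives two consecutive exponents. The exponents must then be grouped as $\{0,1\},\{2,3\},\dots$. Permuting these groups is an even permutation, so all contributions have the same sign.

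The coefficient therefore has modulus at least $\prod_ir_i^{4i-3}$, and the average of $|{\rm Van}|$ over the angles is at least as large. Conjugation symmetry lets us take this average over $[0,\pi]^q$. Integrating over the radii, and using $4i-3=4qx_i-1$, we obtain
$$
\begin{aligned}
\log Z_\tau&\ge\sum_i\big[(4i-3)a_i-(d+1)\log(1+e^{2a_i})\big]-O(d\log d)\\
&\ge4q\sum_i\big[\psi(x_i)+\tau a_i^+\big]-O(d\log d).
\end{aligned}
$$
Equations (8) and (9) give the lower bound on $Z_\tau$. Finally, $Z\ge Z_0$. $\square$

## 4. Search over all partitions

An event of probability $p$ for one partition is unlikely to occur for any partition when $n\ll p^{-1/l}$. The converse is less direct, because partitions share nodes. We prove it for every event that depends only on the row space of $\Lambda_T$.

### 4.1 Subspaces Spanned by Random Vectors

In this subsection $l\ge2$ and $d\ge1$ are arbitrary, and $N=l+d$. Grassmannians and spaces of flags carry their rotation-invariant probability measures. We write $D(\cdot)$ for relative entropy with respect to these measures, and $D(\cdot\mid\cdot)$ for its averaged conditional version.

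The inequality of Busemann and Straus (1960) and Grinberg (1991) states that
$$
\int\Big(\frac{|\Omega\cap U|}{|\mathbb B^l|}\Big)^NdU\le\Big(\frac{|\Omega|}{|\mathbb B^N|}\Big)^l. \tag{10}
$$
Here $U$ ranges over the $l$-dimensional subspaces of $\mathbb R^N$, and $\mathbb B^k$ is the unit ball of $\mathbb R^k$. It holds for every bounded Borel set $\Omega\subset\mathbb R^N$ (Dann et al., 2016, Theorem 1.2). We pass to an entropy form by the standard duality; see Carlen and Cordero-Erausquin (2009).

**Lemma 5.** Let $U_1\subset U_l\subset\mathbb R^N$ be random subspaces of dimensions $1$ and $l$, with bounded joint density. Then
$$
l\,D(U_1)\le D(U_l)+N\,D(U_1\mid U_l).
$$

**Proof.** Let $\varphi$ be a bounded Borel function on lines. Let $R(U)$ be the average of $e^{l\varphi/N}$ over the lines in $U$. Applying (10) to the star-shaped set with radial function $e^{\varphi/N}$ gives $\int R^N\le(\int e^\varphi)^l$. The variational formula for relative entropy, used twice, gives
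$$
\frac lN\,\mathbb E\varphi(U_1)\le\mathbb E\log R(U_l)+D(U_1\mid U_l),\qquad
N\,\mathbb E\log R(U_l)\le D(U_l)+l\log\int e^\varphi .
$$
Combine these and take the supremum of $\mathbb E\varphi(U_1)-\log\int e^\varphi$ over $\varphi$. $\square$

Now let $U_1\subset\dots\subset U_l$ be a uniform flag in $\mathbb R^N$, with $\dim U_j=j$. Fix a Borel set $\mathcal A$ of $l$-dimensional subspaces, of measure $p>0$, and put
$$
f_k(U)=p^{-1}\,\mathbb P\{U_l\in\mathcal A\mid U_k=U\}.
$$

**Lemma 6.** For $1\le k<l$ and $t>0$,
$$
\mathbb P\{U_l\in\mathcal A,\ f_k(U_k)>p^{-k/l}e^t\}\le p\,e^{-t(l-k+1)/d}.
$$

**Proof.** Assume the left side is positive and write it as $pe^{-\beta}$. Condition the flag on this event. Under the conditioned law, set
$$
a_j=D(U_j\mid U_{<j}),\qquad b_j=D(U_j\mid U_{<j},U_l),\qquad c_j=D(U_l\mid U_{\le j})
$$
for $1\le j\le k$, and $c_0=D(U_l)$. These are finite and nonnegative. The chain rule gives $a_j+c_j=c_{j-1}+b_j$.

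Let $l_j=l-j+1$ and $U_0=\{0\}$. Apply Lemma 5 in $U_{j-1}^\perp$, conditionally on $U_{<j}$, and average. This gives $l_ja_j\le c_{j-1}+(l_j+d)b_j$. Eliminating $a_j$,
$$
\frac{c_{j-1}}{l_j}\le\frac{c_j}{l_j-1}+\frac{d\,b_j}{l_j(l_j-1)}.
$$
Sum over $j\le k$. With $b=\sum_jb_j$ and $a=\sum_ja_j=c_0+b-c_k$, we get
$$
a\le\frac kl\,c_0+b+\frac{d\,b}{l-k+1}. \tag{11}
$$

Put $\alpha=\log(1/p)$. The relative entropy of $(U_{\le k},U_l)$ is $c_0+b=\alpha+\beta$. Also $c_0\ge\alpha$, because $U_l\in\mathcal A$. Hence $b\le\beta$, and (11) yields
$$
a\le k\alpha/l+\beta+d\beta/(l-k+1).
$$
On the other hand, the set $\mathcal B=\{f_k>p^{-k/l}e^t\}$ satisfies $\int_{\mathcal B}f_k=e^{-\beta}$. Its measure is thus at most $e^{-k\alpha/l-t-\beta}$. Since $U_k\in\mathcal B$, we have $a\ge k\alpha/l+t+\beta$. The two bounds on $a$ give $\beta\ge t(l-k+1)/d$. $\square$

**Theorem 7.** Let $v_1,\dots,v_n$ be independent Gaussian vectors in $\mathbb R^N$. The probability that some $l$ of them span a member of $\mathcal A$ is at most $\binom nlp$. It is at least $1-2^{-l}$ if
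$$
n\ge8\,l^{\,3+6d/l}\,p^{-1/l}.
$$

**Proof.** The first claim is the union bound. For the second, let $M=l^{6d/l}p^{-1/l}$. For $1\le k<l$,
$$
\log\Big(2l\binom lk\Big)\le3\min(k,l-k)\log l\le\frac{6k(l-k)}{l}\log l .
$$
Lemma 6 with $t=(6dk/l)\log l$ therefore gives
$$
\mathbb P\{U_l\in\mathcal A,\ f_k(U_k)>M^k\}\le\frac{p}{2l\binom lk}. \tag{12}
$$
Write $v_R$ for the span of the vectors indexed by $R$. Call an $l$-set $T$ *good* if $v_T\in\mathcal A$ and $f_{|R|}(v_R)\le M^{|R|}$ for every nonempty $R\subsetneq T$. By (12), each $T$ is good with probability at least $p/2$.

Condition on the vectors of a good set $T$, and let $\tilde T$ be an $l$-set with $|T\cap\tilde T|=k$. Then $v_{\tilde T}$ is uniform among the $l$-dimensional subspaces containing $v_{T\cap\tilde T}$. So $\tilde T$ is good with conditional probability at most $pM^k$. This also holds for $k=0$, and for $k=l$ because $pM^l\ge1$.

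There are at most $\binom lk(l/n)^k\binom nl$ such sets $\tilde T$. If $n\ge l^2M$, the number $Y$ of good sets therefore satisfies
$$
\mathbb EY^2\le\mathbb EY\cdot p\binom nl\Big(1+\frac{lM}n\Big)^l\le2e\,(\mathbb EY)^2,
$$
and so $\mathbb P\{Y>0\}\ge1/(2e)$. If $n\ge8l^3M$, apply this to $4l$ disjoint groups of $\lceil l^2M\rceil$ vectors. All groups fail with probability at most $(1-\frac1{2e})^{4l}\le2^{-l}$. $\square$

### 4.2 LRDN Stability Threshold

We return to Definition 1, where $d\le l$.

**Theorem 8.** There is an absolute constant $C$ such that, in the one-lag Gaussian model with $n_*$ as in (2):

- (a) If $n\le l^{-C}n_*$, then with probability at least $1-2^{-l}$ no partition is stable.
- (b) If $n\ge l^{C}n_*$, then with probability at least $1-2^{-l}$ some partition is stable.

**Proof.** By Proposition 3, stability is a property of the row space of $\Lambda_T$. By Theorem 4, the set of stable row spaces has measure $p$ with $p^{-1/l}=n_*e^{O(\log l)}$. Apply Theorem 7, using $\binom nl\le n^l$ and $3+6d/l\le9$. $\square$

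To measure the feedback below the threshold, consider sequences with
$$
l\to\infty,\qquad \frac{d^2}{l\log l}\to\infty,\qquad \frac{l\log n}{d^2}\to\gamma\in[0,\infty). \tag{13}
$$
Define $\Delta(\gamma)=\kappa(\rho^{-1}(\gamma))$ for $\gamma\le\gamma_*$, and $\Delta(\gamma)=0$ otherwise. "With high probability" means with probability tending to one along the sequence.

**Theorem 9.** Under (13), $J_{\min}/d\to\Delta(\gamma)$ in probability. The limit is positive exactly when $\gamma<\gamma_*$. It equals $\frac12\log2$ when $n$ is polynomial in $l$.

**Proof.** If $\rho(\tau)>\gamma$, Theorem 4 gives
$$
\mathbb P\{J_{\min}\le d\kappa(\tau)\}\le n^le^{-\rho(\tau)d^2+O(d\log d)}\to0.
$$
If $\rho(\tau)<\gamma$, Theorem 7 applies for large $l$ to the row spaces with $J_T\le d\kappa(\tau)$, because $d^2/l\gg\log l$. The same probability then tends to one. By continuity of $\rho$ and $\kappa$, and since $J_{\min}\ge0$, only the upper bound at $\gamma=0$ remains.

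For this, fix one partition. Its feedback has the law of
$$
\langle\log|\det(G_2-z^{-1}G_1)|\rangle-\log|\det G_2|.
$$
On the unit circle, $\mathbb E|\det(G_2-z^{-1}G_1)|^2=2^dd!$. By the inequalities of Jensen and Markov, the first term is at most $\frac12\log(2^dd!)+\log d$ with probability at least $1-d^{-2}$.

Next, $(\det G_2)^2$ is a product of independent variables $\chi_1^2,\dots,\chi_d^2$. The variable $\log\chi_i^2$ has mean $\log i+O(1/i)$ and variance $O(1/i)$. Hence $\log|\det G_2|=\frac12\log d!+o(d)$ in probability, and $J_T\le\frac d2\log2+o(d)$ with high probability. $\square$

Thus, under (13) and at polynomial network size, an exhaustive search over partitions does not reduce the feedback to leading order. This feedback runs from $y_{\rm m}$ to $y_{\rm l}$, a direction in which the LRDN graph has no edges.

## 5. Causal Wiener filter with extra nodes

We now allow a driving set $S$ of $l+s$ nodes. Let $\|F\|_2^2=\langle\operatorname{tr}FF^*\rangle$, and let $\|F\|_\infty$ be the largest operator norm of $F$ on the unit circle. The least noise gain per node is
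$$
g_s=\inf\big\{\,n^{-1/2}\|F\|_2:\ |S|=l+s,\ F\text{ stable},\ W=FW_S\,\big\}.
$$
We also consider measurements $\tilde y_S=y_S+\sigma\eta$, where $\sigma>0$ and $\eta$ is independent normalized Gaussian white noise.

**Lemma 10.** Let $P$ be the error covariance of the causal Wiener filter of $w(t)$ given $\tilde y_S$. Then
$$
\operatorname{tr}P\ge1-\binom{l+s}{s}\Big(1+\frac{\|\Lambda_S\|^2}{\sigma^2}\Big)^se^{-2J_{\min}}.
$$

**Proof.** Let $\Sigma$ be the innovation covariance of $\tilde y_S$, so that $\Sigma\preceq(\sigma^2+\|\Lambda_S\|^2)I$. Since $w(t)$ is orthogonal to the strict past of $\tilde y_S$, we have $I-P=A_S'\Sigma^{-1}A_S$.

Let the $s$ columns of $Q$ be an orthonormal basis of $\ker A_S'$. Jacobi's identity for complementary minors gives
$$
\det(I-P)=\det(A_S'A_S)\,\det(Q'\Sigma Q)/\det\Sigma .
$$
By the Cauchy–Binet formula, some partition $T\subseteq S$ satisfies $\det(A_S'A_S)\le\binom{l+s}s(\det A_T)^2$. On the unit circle,
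$$
\det(\sigma^2I+W_SW_S^*)\ge\sigma^{2s}\det(W_S^*W_S)\ge\sigma^{2s}|\det W_T|^2.
$$
Averaging the logarithm and using (4) gives $\det\Sigma\ge\sigma^{2s}(\det A_T)^2e^{2J_T}$. Finally, $0\preceq P\preceq I$ implies $\det(I-P)\ge1-\operatorname{tr}P$. Combining these bounds proves the lemma. $\square$

We use two standard facts about an $i\times j$ Gaussian matrix $G$ with $i\ge j$.

- Its singular values lie in $[\sqrt i-\sqrt j-t,\ \sqrt i+\sqrt j+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- $\mathbb P\{\|G^\dagger\|>x\}=O(\sqrt j/x)$, by Edelman (1988) applied to a square submatrix.

The next construction follows the staircase reduction of Van Dooren (1979).

**Lemma 11.** Assume (13) and $1\le s\le d$. Let $\tilde A,\tilde B$ be independent $(d+s)\times d$ Gaussian matrices. With high probability, $\tilde W=\tilde A+\tilde Bz^{-1}$ has a left inverse $L$, polynomial in $z^{-1}$, with $\|L\|_\infty\le\exp(O(d/s+\log l))$.

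**Proof.** Start with $\mathcal K_0=\mathbb R^d$ and $\mathcal R_0=\{0\}$. As long as $\mathcal K_{i-1}\ne\{0\}$, define the following:

- $\mathcal R_i=(\tilde B\mathcal K_{i-1})^\perp$, which contains $\mathcal R_{i-1}$;
- $E_i$, the orthogonal projection onto $\mathcal R_i\ominus\mathcal R_{i-1}$;
- $G_i$, the restriction of $E_i\tilde A$ to $\mathcal K_{i-1}$, and $\mathcal K_i=\ker G_i$.

Put $d_i=\dim\mathcal K_i$. Both $\mathcal K_{i-1}$ and $E_i$ are determined by $\tilde B,E_1\tilde A,\dots,E_{i-1}\tilde A$, and the projections $E_j$ are mutually orthogonal. By induction, given these data, $G_i$ is an $s\times d_{i-1}$ Gaussian matrix in orthonormal bases, and $d_i=(d-is)^+$.

Set $L_0=0$ and
$$
L_i=L_{i-1}+G_i^\dagger E_i(I-\tilde WL_{i-1}).
$$
Since $E_i\tilde B$ vanishes on $\mathcal K_{i-1}$, induction shows that $L_i\tilde W$ is the orthogonal projection onto $\mathcal K_i^\perp$. The last $L_i$ is thus a left inverse $L$. With high probability $\|\tilde W\|_\infty\le6\sqrt d$, and the recursion then gives
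$$
1+6\sqrt d\,\|L\|_\infty\le\prod_i\big(1+6\sqrt d\,\|G_i^\dagger\|\big). \tag{14}
$$

Consider first the steps with $d_{i-1}\ge16\max(s,\log l)$. Each has $\|G_i^\dagger\|\le2/\sqrt{d_{i-1}}$, except with probability $2e^{-d_{i-1}/32}$. These probabilities sum to $O(l^{-1/2})$. There are at most $d/s$ such steps, and their contribution to the logarithm of (14) is at most
$$
\sum_i\log\big(13\sqrt{d/d_{i-1}}\big)\le\frac ds\log13+\frac1{2s}\int_0^d\log\frac dx\,dx=O(d/s).
$$
There are $O(1+s^{-1}\log l)$ other steps. Each has $\|G_i^\dagger\|\le l$, except with probability $O(l^{-1/2})$. They contribute $O(\log l+s^{-1}\log^2l)$, and $\log^2l=o(d)$ by (13). $\square$

**Theorem 12.** In the model of Definition 1, assume (13) with $\gamma<\gamma_*$, and $n\ge2N$. Fix $0<\delta<\Delta(\gamma)$.

- (a) With high probability, the following holds simultaneously for all $s\ge0$, all $S$ of size $l+s$, and all $\sigma\in(0,1]$ with $s\log(l^2/\sigma)\le\delta d$. The causal Wiener filter $\hat y(t)$ of $y(t)$ given $\tilde y_S$ satisfies
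$$
n^{-1}\,\mathbb E\|y(t)-\hat y(t)\|^2\ge1/20 .
$$
- (b) There is an absolute constant $C$ such that, for any sequence of integers $1\le s\le d$, with high probability
$$
l^{-3}e^{\delta d/s}\le g_s\le l^Ce^{Cd/s}.
$$

**Proof.** Fix $\delta_1\in(\delta,\Delta(\gamma))$. Three events hold with high probability:

- $J_{\min}\ge\delta_1d$, by Theorem 9.
- The least singular value of $\Lambda$ is at least $\sqrt n/4$, since $n\ge2N$.
- Every row of $\Lambda$ has squared norm at most $12l$, since $\mathbb P\{\chi_N^2>12l\}\le2^le^{-3l}$ and eventually $n\le e^l$.

We work on these events, with $l$ large.

**Part (a).** The condition on $s$ forces $s\le d$. Hence $\|\Lambda_S\|^2\le24l^2$ and $\binom{l+s}s\le(2l)^s$. Lemma 10 gives
$$
\operatorname{tr}P\ge1-(50l^3/\sigma^2)^se^{-2\delta_1d}\ge1-e^{-2(\delta_1-\delta)d}\ge4/5 .
$$
The error $y(t)-\hat y(t)$ is $\Lambda$ times the filtering error of the vector $(w(t),\Pi w(t-1))$. Its mean square is therefore at least $(n/16)\operatorname{tr}P\ge n/20$.

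**Lower bound** in (b). Let $W=FW_S$ with $F$ stable, and put $\sigma=l^2e^{-\delta d/s}$. The causal estimate $F\tilde y_S$ has mean square error $\sigma^2\|F\|_2^2$. If $\sigma\le1$, part (a) gives $n^{-1/2}\|F\|_2\ge1/(\sqrt{20}\,\sigma)$, which suffices.

If $\sigma>1$, it is enough to show $n^{-1/2}\|F\|_2\ge1/l$. This follows from
$$
nN/16\le\|W\|_2^2\le\|F\|_2^2\,\|W_S\|_\infty^2\le48\,l^2\|F\|_2^2 .
$$

**Upper bound** in (b). Let $S$ be the first $l+s$ nodes. Write $W_S=[A_1+B_Sz^{-1}\ \ A_2]$, where $A_2$ has $l-d$ columns. Let the columns of $Q$ be an orthonormal basis of $\ker A_2'$, chosen as a function of $A_2$.

Then $Q'A_1$ and $Q'B_S$ are independent $(d+s)\times d$ Gaussian matrices. Let $L$ be the left inverse of $Q'(A_1+B_Sz^{-1})$ from Lemma 11, and set
$$
\bar L=\begin{bmatrix}LQ'\\ A_2^\dagger\big(I-(A_1+B_Sz^{-1})LQ'\big)\end{bmatrix},
$$
omitting the second block if $d=l$. Direct multiplication gives $\bar LW_S=I$. With high probability $\|A_2^\dagger\|\le l$. The stable filter $F=W\bar L$ then satisfies
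$$
n^{-1/2}\|F\|_2\le\sqrt{12l}\,\|\bar L\|_\infty\le\exp(O(d/s+\log l)).\qquad\square
$$

**Corollary 13.** Under the assumptions of Theorem 12, fix $K\ge C+1$. With high probability, the least $s$ with $g_s\le l^K$ satisfies
$$
\frac{\delta d}{(K+3)\log l}\le s\le\Big\lceil\frac{Cd}{\log l}\Big\rceil .
$$

**Proof.** The lower bound in Theorem 12(b) was proved simultaneously for all $1\le s\le d$, and $g_0=\infty$ when $J_{\min}>0$. For the other direction, apply the upper bound with $s=\lceil Cd/\log l\rceil$. $\square$

## 6. Example

Take $d=l$, so that $y(t)=Aw(t)+Bw(t-1)$ is a Gaussian moving average of order one. Let $n=e^{(\gamma+o(1))l}$. Formula (5) and Theorem 9 give the following limits. They are evaluated from the formulas, not simulated.

| $\tau$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|
| size exponent $\gamma$ | 0 | 0.0068 | 0.0196 | 0.0332 | 0.0439 | 0.0483 |
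| least feedback $J_{\min}/l$ | 0.3466 | 0.1840 | 0.0964 | 0.0411 | 0.0101 | 0 |

Suppose that $n\ge4l$ is polynomial in $l$. Every partition satisfies the LRDN rank condition, and with high probability none is stable.

With one extra driving node, a stable filter reconstructs the whole process exactly. Its noise gain is at least $2^{(1/2-o(1))l}$, however the nodes are chosen. Measurement noise of standard deviation $2^{-0.49l}$ already forces a mean square error of at least $1/20$ per node for every causal filter. A polynomial gain requires, and is achieved with, order $l/\log l$ extra nodes.

These statements concern large $l$ and unstructured loadings. They do not conflict with the 12-node simulation of Cao and Li (2025), which is generated from a prescribed LRDN.

## 7. Conclusions

For one-lag Gaussian loadings, we have located the network size at which the deterministic relation of an LRDN can be a causal Wiener filter. It is $(4/e)^{d^2/(8l)}$, up to factors polynomial in $l$. For $d^2\gg l\log l$ and a smaller size exponent, every partition carries Granger feedback of order at least $d$, and we have found the optimal constant. In that regime, order $d/\log l$ extra driving nodes are necessary and sufficient for polynomial noise gain.

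Two questions remain open. The constants in the exponents of Theorem 12(b) do not match. For more than one lag, Theorem 7 still reduces the threshold to the probability that a single partition is stable, but we have not computed that probability.
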